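# Rates of Learning for Exchangeable Convex Non-additive Probabilities

Claude

*Autonomous unpublished manuscript*

SUMMARY: Balls of finitely many colours are drawn with replacement from an urn whose composition lies in a closed set $C$. We consider all convex, exchangeable non-additive probabilities whose core contains every iid distribution with composition in $C$, and find the least upper probability they can give to a finite sample. It is the volume of a union of boxes, the largest of which has volume equal to the maximum likelihood. A single model attains this bound at all samples. If $C$ is the whole simplex, Dempster's model of 1966 does so; for some sets $C$ no belief function does. We then update on the observed sample by the Dempster-Shafer rule. At a strictly positive composition near which $C$ is a smooth manifold of dimension $s\ge1$, the models attaining the bound leave an uncertainty of about $s/n$ on the next draw. For almost every such composition, no convex exchangeable model has a better cumulative rate. Convexity alone, or exchangeability alone, permits $s/(2n)$.

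## 1. Introduction

This paper is about the speed at which Knightian uncertainty can be removed by observation. Take the urn of Ellsberg (1961), with red and blue balls in unknown proportions, and draw from it with replacement. The observer's beliefs are a non-additive probability, as in Schmeidler (1989). The probabilities of red and of blue on the next draw then add up to less than one, and the shortfall measures the uncertainty that remains.

Dow and Werlang (1993) describe this experiment by the lower envelope of the iid distributions, and show that the shortfall vanishes under Dempster-Shafer updating. They work throughout with two assumptions: convexity, which expresses aversion to uncertainty, and exchangeability, which says that the order of the draws is irrelevant. However, the envelope over a nondegenerate interval of compositions is not convex. An observer who keeps both assumptions, and rules out none of the compositions, must accept some additional uncertainty. How much, and how far does it slow down learning?

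Later work has taken other directions. Maccheroni and Marinacci (2005) prove a strong law for belief functions, and Epstein and Seo (2015) a de Finetti theorem. Marinacci (2002) and Marinacci and Massari (2019) give conditions under which ambiguity fades when a set of priors is updated. Zimper (2011) studies capacities for which it does not fade. Montes, Miranda and Vicig (2018) approximate a lower envelope by convex capacities on a fixed finite space, where the best approximation need not be unique.

The closest work is that of Dempster (1966, 1972), revisited by Jacob, Gong, Edlefsen and Dempster (2021). Dempster builds one particular exchangeable belief function for multinomial sampling. It gives a sample an upper probability equal to the reciprocal of the multinomial coefficient. His construction depends on a choice of sampling mechanism, and other mechanisms give other answers. We know of no earlier result identifying the best value that a convex exchangeable model can achieve.

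We find that value for every closed set of compositions (Theorem 1). For instance, if nothing is known about the urn, no iid distribution gives "red, then blue" a probability above $1/4$. Every convex exchangeable model must give it an upper probability of at least $1/2$. Neither assumption has this effect without the other (Theorem 2). Dempster's value turns out to be optimal, and his construction extends to any set of compositions which is the core of a belief function (Theorem 3). For general sets we need a different construction, based on dimensions of subspaces.

In the optimal models the frequencies converge (Theorem 4), and at smooth, strictly positive compositions the observer learns the urn (Theorem 5). Thus convergence and learning, the conclusions sought by Dow and Werlang, are compatible with convexity. But the remaining uncertainty is asymptotically twice that of the envelope. In cumulative terms, and outside a null set of compositions, no convex exchangeable model avoids this doubling (Theorem 6).

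## 2. Learning from One Urn under Convexity

Let $\Omega$ be a set of $d+1\ge2$ colours, $\Delta$ the simplex of probabilities on $\Omega$, and $C\subset\Delta$ a nonempty closed set. An *event* is a subset of $\Omega^\infty$ depending on finitely many draws. (Our lower bounds apply, by restriction, to beliefs on any larger algebra.)

A *sample* $w\in\Omega^n$ is identified with the event that the first $n$ draws are $w$. We write $n_x$ for the number of times colour $x$ appears in $w$, and $wx$ for $w$ followed by $x$. For $p\in\Delta$, the iid distribution is $p^\infty$, and $p(w)=\prod_i p_{w_i}$. The first $n$ terms of $\omega\in\Omega^\infty$ form the sample $\omega^n$, whose vector of frequencies is $f_n$.

A non-additive probability is a monotone function $P$ on events with $P(\emptyset)=0$ and $P(\Omega^\infty)=1$. Its *upper probability* is $V(A)=1-P(A^c)$. It is *convex* if $V$ is submodular:
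$$V(A\cup B)+V(A\cap B)\le V(A)+V(B).$$
It is *exchangeable* if it is invariant under permutations of finitely many draws. Its *core* is the set of additive probabilities $q\le V$, each of which extends uniquely to a countably additive Borel probability. It is a *belief function* if, for each $n$, there is a nonempty random set $\Gamma_n\subset\Omega^n$ with $P(A)=\Pr(\Gamma_n\subset A)$ for all $A\subset\Omega^n$. Belief functions are convex.

**Definition** A *model* for $C$ is a convex exchangeable non-additive probability whose core contains $p^\infty$ for every $p\in C$. The *envelope* of $C$ is the non-additive probability $A\mapsto\min_{p\in C}p^\infty(A)$.

**Definition** For $w\in\Omega^n$, the *box* of $p$ is $[0,p_{w_1}]\times\cdots\times[0,p_{w_n}]$. Let $B(w)\subset\mathbb R^n$ be the union of the boxes of all $p\in C$, a compact set. Put
$$H(w)=\operatorname{vol}B(w),\qquad L(w)=\max_{p\in C}p(w).$$

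Thus $L(w)$, the upper probability of $w$ under the envelope, is the volume of the largest box.

We need two auxiliary results. The first is a classical form of the subadditivity of the integral of Choquet (1954).

**Lemma 1** Let $V$ be submodular, let $A_1,\dots,A_N$ be events, and let $Y=\sum_l 1_{A_l}$. Then $\sum_l V(A_l)\ge\sum_{j=1}^N V(Y\ge j)$.

Proof. Regard the events as subsets of one $\Omega^n$. If two of them are not nested, replace them by their union and intersection. This preserves $Y$, does not increase $\sum_l V(A_l)$, and strictly increases $\sum_l|A_l|^2$. The process therefore ends with a chain, which must consist of the sets $\{Y\ge j\}$.

QED.

**Lemma 2** Let $\Omega_w$ be the set of colours appearing in $w$. Let $D$ be the set of $t\in\mathbb R_+^{\Omega_w}$ for which some $p\in C$ has $t_x\le p_x$ for all $x\in\Omega_w$. Then
$$H(w)=\int_D\prod_{x\in\Omega_w}n_x t_x^{n_x-1}\,dt .$$

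Proof. For $u\in[0,1]^n$ put $t_x(u)=\max\{u_i: w_i=x\}$. Then $u\in B(w)$ if and only if $t(u)\in D$. If $u$ is uniform, the $t_x(u)$ are independent, with densities $n_xt_x^{n_x-1}$.

QED.

We can now give the main result. The second half of its proof uses the rank functions of tensor products of subspaces, a standard device in matroid theory (Lovász (1977)).

**Theorem 1 (The Least Upper Probability of a Sample)** For every nonempty closed $C\subset\Delta$:

(i) every model for $C$ satisfies $V(w)\ge H(w)$ for all samples $w$;

(ii) there is a model for $C$ with $V(w)=H(w)$ for all samples $w$.

[The two assumptions replace the largest box by the union of all the boxes.]

Proof. (i) Fix $w\in\Omega^n$ and take $n$ disjoint blocks of $N$ draws each. Let $Y_i$ be the number of draws of colour $w_i$ in block $i$. Let $Z_i$ be the event that the first draw of block $i$ has colour $w_i$. By exchangeability, $V(w)=V(Z_1\cap\dots\cap Z_n)$.

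Suppose the event $A$ does not depend on block $i$. As $l$ runs through that block, the $N$ events $A\cap\{\omega_l=w_i\}$ have the same upper probability. Lemma 1 gives
$$V(A\cap Z_i)\ge\frac1N\sum_{j=1}^N V(A\cap\{Y_i\ge j\})=\int_0^1V(A\cap\{Y_i\ge Nu_i\})\,du_i .$$
Applying this to $i=1,\dots,n$ in turn, we obtain
$$V(w)\ge\int_{[0,1]^n}V(Y_i\ge Nu_i\text{ for all }i)\,du .$$

Fix $0<c<1$. If $u\in cB(w)$, some $p\in C$ has $u_i\le cp_{w_i}$ for all $i$. The integrand is at least $p^\infty(Y_i\ge Nu_i\text{ for all }i)$, which tends to 1 as $N\to\infty$ by the ordinary law of large numbers. By Fatou's lemma, $V(w)\ge c^nH(w)$. Now let $c\to1$.

(ii) Fix an integer $M$. Choose vectors $v_{x,j}\in\mathbb R^M$, for $x\in\Omega$ and $1\le j\le M$, any $M$ of which are linearly independent. Distinct points of the curve $(1,t,\dots,t^{M-1})$ will do. Define
$$W_p(x)=\operatorname{span}\{v_{x,j}:j\le\lceil Mp_x\rceil\},\qquad W(w)=\sum_{p\in C}W_p(w_1)\otimes\cdots\otimes W_p(w_n).$$
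For $A\subset\Omega^n$ put $W(A)=\sum_{w\in A}W(w)$ and
$$V_M(A)=M^{-n}\dim W(A).$$

Since $\sum_x\lceil Mp_x\rceil\ge M$, we have $\sum_xW_p(x)=\mathbb R^M$ for each $p$. Hence $W(A\times\Omega)=W(A)\otimes\mathbb R^M$. So $V_M$ is well defined on events, and $V_M(\Omega^\infty)=1$. It is monotone and vanishes on $\emptyset$. It is exchangeable, since permuting the draws permutes the tensor factors. It is submodular, since $W(A\cup A')=W(A)+W(A')$ and $W(A\cap A')\subset W(A)\cap W(A')$.

For $p\in C$, the vectors $v_{x,j}$ with $j\le\lfloor Mp_x\rfloor$ number at most $M$. They are therefore independent, and so are their $n$-fold tensor products. Consequently
$$V_M(A)\ge\sum_{w\in A}\prod_i\frac{\lfloor Mp_{w_i}\rfloor}{M}\longrightarrow p^\infty(A)\qquad(M\to\infty).$$

In the other direction, $W(w)$ is spanned by the tensors $v_{w_1,j_1}\otimes\cdots\otimes v_{w_n,j_n}$ for which some $p\in C$ has $j_i\le\lceil Mp_{w_i}\rceil$ for all $i$. Associate with each such tensor the cube $\prod_i((j_i-1)/M,\,j_i/M]$. These cubes are disjoint, have volume $M^{-n}$, and meet $B(w)$. Thus $V_M(w)$ is at most the volume of the $1/M$-neighbourhood of $B(w)$ in the maximum norm. As $B(w)$ is compact, $\limsup_M V_M(w)\le H(w)$.

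There are countably many events, so a subsequence of $V_M$ converges on all of them. Its limit is the upper probability of a model with $V(w)\le H(w)$. Equality follows from (i).

QED.

**Definition** A model is *tight* if $V(w)=H(w)$ for every sample $w$.

Tightness concerns samples only. We do not claim that a tight model minimizes the upper probability of every event.

Suppose that $C$ is convex and has more than one point. Let $w$ list once each colour charged by some member of $C$, and let $p$ attain $L(w)>0$. For any other $p'\in C$, the box of $(p+p')/2$ has positive volume outside the box of $p$. So $H(w)>L(w)$, and the envelope is not convex. The gap requires both assumptions, as the next result shows. Its construction is the familiar one of laminar matroids and dyadic Hausdorff content.

**Theorem 2 (Each Assumption Alone)** There is an exchangeable non-additive probability, and there is also a convex one, whose core contains $p^\infty$ for all $p\in C$ and which has $V(w)=L(w)$ for all samples.

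Proof. The envelope is exchangeable. For the convex example, let $A$ depend on the first $n$ draws. For $w$ of length $n$, put $V_w(A)=L(w)$ if $w\subset A$, and $V_w(A)=0$ otherwise. For shorter $w$ put
$$V_w(A)=\min\Big\{L(w),\ \sum_xV_{wx}(A)\Big\}.$$
Let $V$ be the function obtained at the sample of length zero, where $L=1$.

Because $L(w)\le\sum_xL(wx)$, the result does not depend on $n$, and $V(\Omega^\infty)=1$. Because $L(wx)\le L(w)$, we have $V(w)=L(w)$. Sums of monotone submodular functions, and their minima with constants, are monotone and submodular, so $V$ is too. Finally, backward induction gives $V_w(A)\ge p^\infty(A\cap w)$ for all $p\in C$.

QED.

For an important class of sets $C$, the bound has a combinatorial form and is attained by a belief function. Let $m$ be a probability on the nonempty subsets of $\Omega$, and let $Q(E)=\sum_{F\subset E}m(F)$. The core of $Q$ consists of the mixtures $\sum_Fm(F)p^F$, where each $p^F$ is a probability on $F$ (Dempster (1967)). The volume computation below follows Postnikov (2009). The random set extends Dempster's, in the exponential form described by Jacob et al. (2021).

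**Theorem 3 (Optimality of Dempster's Model and of an Extension)** Let $C$ be the core of the belief function $Q$. Let $F_1,F_2,\dots$ be independent with law $m$, and let $\pi(w)$ be the probability that some rearrangement of $w$ lies in $F_1\times\dots\times F_n$. Then
$$H(w)=\pi(w)\,\frac{\prod_x n_x!}{n!},$$
and some tight model is a belief function with marginal $Q$ on each draw.

[If $C=\Delta$, then $\pi(w)=1$ and the model constructed is Dempster's. With two colours, every interval of compositions is the core of a belief function.]

Proof. Let $K$ be the set of $u\in\mathbb R^n_+$ whose colour sums $\big(\sum_{i:w_i=x}u_i\big)_{x\in\Omega_w}$ lie in $D$. Its volume is $\int_D\prod_x t_x^{n_x-1}/(n_x-1)!\;dt$. By Lemma 2, $H(w)=\operatorname{vol}(K)\prod_xn_x!$.

Let $K_F$ be the convex hull of $0$ and the unit vectors $e_i$ with $w_i\in F$. Then $K=\sum_Fm(F)K_F$. The inclusion $\supset$ follows from the description of the core. For the other, suppose the colour sums of $u$ are bounded by $p=\sum_F m(F)p^F$. Put $u^F_i=u_ip^F_{w_i}/p_{w_i}$, or $0$ if $p_{w_i}=0$. Then $u^F\in K_F$ and $u=\sum_Fm(F)u^F$.

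By Minkowski's expansion, $\operatorname{vol}K$ is the expected mixed volume of $K_{F_1},\dots,K_{F_n}$. Suppose a permutation $\sigma$ has $w_{\sigma(i)}\in F_i$ for all $i$. Then $[0,e_{\sigma(i)}]\subset K_{F_i}\subset K_\Omega$, and monotonicity shows that the mixed volume is $1/n!$. If there is no such permutation, Hall's marriage theorem puts some $k$ of these bodies in a subspace of dimension less than $k$, and the mixed volume is $0$. (See Schneider (2014, Section 5.1) for these properties.) This proves the formula.

Now let $\xi_{ix}$ be independent standard exponential variables, independent of the $F_i$. Let $\Gamma_n$ consist of those $w\in F_1\times\dots\times F_n$ for which some $\lambda\in(0,\infty)^\Omega$ satisfies
$$\xi_{iw_i}/\lambda_{w_i}<\xi_{ix}/\lambda_x\qquad\text{for all } i\le n\text{ and } x\in F_i\setminus\{w_i\}.\tag{1}$$
Such $\lambda$ form an open set, so one of them produces no tie at draw $n+1$. Hence $\Gamma_{n+1}$ projects onto $\Gamma_n$. Also $\Gamma_1=F_1$. Therefore $P(A)=\Pr(\Gamma_n\subset A)$ defines an exchangeable belief function with marginal $Q$.

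For fixed $\lambda$, the minimizers of $\xi_{ix}/\lambda_x$ over $x\in F_i$ almost surely form a member of $\Gamma_n$. They are iid with law
$$p^\lambda_x=\sum_{F\ni x}m(F)\frac{\lambda_x}{\sum_{y\in F}\lambda_y}.$$
So $(p^\lambda)^\infty$ is in the core of $P$. Given $p\in C$, the function
$$\varphi(v)=\sum_Fm(F)\log\sum_{x\in F}e^{v_x}-p\cdot v$$
is nonnegative, and its gradient is $p^\lambda-p$ with $\lambda_x=e^{v_x}$. At a minimizer of $\varphi(v)+\varepsilon|v|^2$, this gradient has norm $2\varepsilon|v|\le2\sqrt{\varepsilon\varphi(0)}$. Thus $p$ is a limit of points $p^\lambda$, and $P$ is a model for $C$.

Finally, let $w\in\Gamma_n$, and let $w'\ne w$ be a rearrangement of $w$ in $F_1\times\dots\times F_n$. Multiply the inequalities (1), with $x=w'_i$, over the draws where the two samples differ. The factors $\lambda$ cancel, and we get $\prod_i\xi_{iw_i}<\prod_i\xi_{iw'_i}$. So $\Gamma_n$ contains at most one rearrangement of any sample. By exchangeability, $V(w)\,n!/\prod_xn_x!\le\pi(w)$. With Theorem 1(i), the model is tight.

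QED.

Belief functions do not always suffice. Take three colours and $C=\{p:p_x\le1/2\text{ for all }x\}$, whose vertices are also an obstruction to optimal coupling (Angel and Spinka (2019)). On one draw, a tight model has $P(x)=0$ and $V(x)=1/2$ for each colour. For a belief function, the first condition forces $|\Gamma_1|\ge2$ almost surely. The second gives $E|\Gamma_1|=3/2$, which is impossible.

We turn to long sequences of draws. The core of a tight model may contain much more than mixtures of iid distributions. Nevertheless, all its members agree that the urn has a limiting composition.

**Theorem 4 (Strong Law of Large Numbers for Tight Models)** Let $q$ belong to the core of a tight model for $C$. Then, $q$-almost surely, $f_n$ converges to a point of $C$.

Proof. We use the maximum norm. Let $G_n$ be the set of vectors $z=(\lceil np_x\rceil/n)_x$ with $p\in C$. It has at most $(n+1)^{d+1}$ elements. Each has coordinate sum between $1$ and $1+(d+1)/n$, and its normalization $\hat z\in\Delta$ is within $(d+1)/n$ of $C$. The boxes of the vectors $z$ cover $B(w)$. So for $w\in\Omega^n$,
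$$q(w)\le H(w)\le e^{d+1}\sum_{z\in G_n}\hat z(w).$$

Let $A_n$ be the event that $f_n$ is farther than $n^{-1/4}+(d+1)/n$ from $C$, or that $\|f_k-f_n\|>2n^{-1/4}$ for some $k\in[n/2,n]$. For each $z\in G_n$, this event requires $\|f_k-\hat z\|>n^{-1/4}$ for some such $k$. Hoeffding's inequality gives $\hat z^\infty(A_n)\le2(d+1)ne^{-\sqrt n}$.

Hence $\sum_nq(A_n)<\infty$, and almost surely only finitely many $A_n$ occur. Taking $n=2^j$ shows that $(f_k)$ is then a Cauchy sequence. Its limit is in $C$.

QED.

The Dempster-Shafer rule (see Gilboa and Schmeidler (1993)) updates upper probabilities by $V(A\mid B)=V(A\cap B)/V(B)$. We condition on the whole observed sample. Dow and Werlang condition on the sample average, which for the envelope with two colours gives the same forecast.

**Definition** If $V(w)>0$, put $V(x\mid w)=V(wx)/V(w)$. The *remaining uncertainty* after $w$ is
$$\alpha(w)=\sum_xV(x\mid w)-1 .$$

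For models and for the envelope, $V$ is subadditive, so $\alpha\ge0$. With two colours, $\alpha(w)=1-P(\text{red}\mid w)-P(\text{blue}\mid w)$, the shortfall of the Introduction.

**Definition** A point $p\in C$ is *regular of dimension $s$*, where $1\le s\le d$, if all its coordinates are positive and $C$ coincides near $p$ with a twice continuously differentiable $s$-dimensional submanifold of $\Delta$ without boundary.

For $C=\Delta$, Theorem 3 shows that a tight model has $V(x\mid w)=(n_x+1)/(n+1)$, so that $\alpha(w)=d/(n+1)$ exactly. Part (i) of the next theorem extends this to all regular points. Part (ii) is included for comparison. It is essentially the expansion of the normalizing constant of sequential normalized maximum likelihood (Rissanen and Roos (2007), Kotłowski and Grünwald (2011)).

**Theorem 5 (Rate of Learning with Dempster-Shafer Updating)** Let $p\in C$ be regular of dimension $s$, and let $\omega$ be any sequence with $f_n\to p$.

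(i) For a tight model, $V(x\mid\omega^n)\to p_x$ and $n\,\alpha(\omega^n)\to s$.

(ii) For the envelope, and for the convex example of Theorem 2, $V(x\mid\omega^n)\to p_x$ and $n\,\alpha(\omega^n)\to s/2$.

[A tight model needs asymptotically twice as many draws as the envelope to bring the uncertainty down to a given level.]

Proof. Write $w=\omega^n$, with $n$ so large that every colour has appeared. Let $a\mapsto\psi(a)$ be a $C^2$ parametrization of $C$ near $p$, with $\psi(0)=p$ and $D\psi(0)$ injective.

(i) For $\theta\in\Delta$, let $\rho(\theta)\le1$ be the largest $r$ with $r\theta\in D$. Substituting $t=r\theta$ in Lemma 2 and integrating over $r$, we obtain
$$H(w)=\frac{\prod_xn_x}{n}\int_\Delta\rho(\theta)^n\prod_x\theta_x^{n_x-1}\,d\theta ,\tag{2}$$
where $d\theta$ is Lebesgue measure in $d$ of the coordinates. Let $E_n$ denote expectation under the density proportional to this integrand. Applying (2) to $wx$ as well, we find
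$$V(x\mid w)=\frac n{n+1}\Big(1+\frac1{n_x}\Big)E_n[\theta_x\rho].$$
Summing over $x$ gives
$$(n+1)\,\alpha(w)=\sum_x\frac n{n_x}E_n[\theta_x\rho]-1-nE_n[1-\rho].\tag{3}$$

We first show that the mass outside any neighbourhood of $p$ is exponentially small. The function $\gamma(\theta)=\prod_x\theta_x^{p_x}$ has its unique maximum on $\Delta$ at $p$. For any $\varepsilon>0$ and large $n$, the integrand in (2) is at most $\gamma(\theta)^{(1-\varepsilon)n}$. Since $H(w)\ge p(w)$, the integral is at least $n^{-d}p(w)=(\gamma(p)+o(1))^n$. A small $\varepsilon$ gives the assertion.

Since $\rho(\theta)\ge\min_xp_x/\theta_x\to1$ as $\theta\to p$, it follows that $E_n[\theta_x\rho]\to p_x$. This proves the first limit. By (3), it remains to show that
$$nE_n[1-\rho]\to d-s.\tag{4}$$
If $s=d$, then $\rho=1$ near $p$ and (4) is immediate.

Let $s<d$. Let $T$ be the tangent space of $C$ at $p$, and $T'$ a complement of $T$ in the space of vectors with coordinate sum zero. Near $p$ use the coordinates $\theta=\psi(a)+b$, with $b\in T'$. Define
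$$\kappa(b)=\min_{h\in\mathbb R^s}\max_x\frac{(b-D\psi(0)h)_x}{p_x}.$$
The largest coordinate of a vector with sum zero is at least $1/d$ times its maximum norm. So the minimum is attained at some $h=O(|b|)$, and $\kappa$ is continuous, positively homogeneous, and positive on $T'\setminus\{0\}$.

Compare this with
$$1-\rho(\theta)=\min_{p'\in C}\max_x\frac{\theta_x-p'_x}{\theta_x}.$$
The choice $p'=\psi(a)$ shows that this is $O(|b|)$. A minimizer is therefore within $O(|b|)$ of $\theta$, and equals $\psi(a+h)$ with $h=O(|b|)$. Uniformly over such $h$, we have $\theta-\psi(a+h)=b-D\psi(0)h+o(|b|)$ as $(a,b)\to0$. Hence both $1-\rho$ and $-\log\rho$ equal $(1+o(1))\kappa(b)$.

Moreover, since $\sum_xb_x=0$ and $n_x/n\to p_x$,
$$\sum_x(n_x-1)\log\frac{\theta_x}{\psi_x(a)}=n\cdot o(|b|)\qquad\text{as }(a,b)\to0,\ n\to\infty .$$

Fix a small $\eta>0$. The Jacobian of our coordinates is continuous and nonzero at $0$. So there is $\delta>0$ such that, for $|a|,|b|<\delta$ and large $n$, the density of $(a,b)$ lies between
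$$(1-\eta)\,c_n(a)\,e^{-(1+\eta)n\kappa(b)}\qquad\text{and}\qquad(1+\eta)\,c_n(a)\,e^{-(1-\eta)n\kappa(b)},$$
where $c_n(a)>0$ does not depend on $b$. We may also assume that $1-\rho$ lies between $(1-\eta)\kappa(b)$ and $(1+\eta)\kappa(b)$ there.

Conditioning on this neighbourhood changes $nE_n[1-\rho]$ by $o(1)$. In the resulting bounds on the conditional expectation, $\int c_n(a)\,da$ cancels. Substitute $b=y/n$, let $n\to\infty$, and then let $\eta\to0$. We obtain
$$nE_n[1-\rho]\to\frac{\int_{T'}\kappa(y)e^{-\kappa(y)}\,dy}{\int_{T'}e^{-\kappa(y)}\,dy}=d-s.$$
The last equality follows by differentiating $\int e^{-\tau\kappa}=\tau^{-(d-s)}\int e^{-\kappa}$ at $\tau=1$. This proves (4).

(ii) In both cases $V(x\mid w)=L(wx)/L(w)$. Put $g_x=\nabla\log\psi_x(0)$ and $I=\sum_xp_xg_xg_x^{\top}$, a positive definite matrix. Since $f_n\to p\in C$, the points attaining $L(w)$ and $L(wx)$ tend to $p$. Let $\psi(a_n)$ attain $L(w)$.

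The log-likelihood $\sum_xn_x\log\psi_x(a)$ has gradient zero at $a_n$. Its Hessian is $-n(I+o(1))$ as $a\to0$ and $n\to\infty$, because $\sum_x\psi_x=1$. Maximizing over $h$ in a neighbourhood of $0$ that shrinks sufficiently slowly, we get
$$\log\frac{L(wx)}{L(w)\,\psi_x(a_n)}=\max_h\Big[(g_x+o(1))\cdot h-\frac n2h^\top(I+o(1))h\Big]=\frac{g_x^\top I^{-1}g_x+o(1)}{2n}.$$
In particular $V(x\mid w)\to p_x$. Since $\sum_x\psi_x(a_n)=1$ and $\sum_xp_xg_x^\top I^{-1}g_x=s$, summing over $x$ gives $\alpha(w)=(s+o(1))/(2n)$.

QED.

Theorem 5 does not yet settle the question, since $\alpha$ depends on ratios of upper probabilities. A model that is not tight might conceivably learn faster. The last result excludes this in cumulative terms. Its martingale step is that of Dawid (1984), and its form parallels the coding bound of Rissanen (1984), whose constant is $s/2$.

**Theorem 6 (Lower Bound for All Convex Exchangeable Models)** Let $P$ be any model for $C$. For almost every regular point $p$ of dimension $s$, with respect to $s$-dimensional surface measure, we have $p^\infty$-almost surely
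$$\inf_{n\ge1}\Big(\sum_{k=0}^{n-1}\alpha(\omega^k)-s\log n\Big)>-\infty .$$
In particular, $\limsup_n n\,\alpha(\omega^n)\ge s$.

[By Theorem 5, the sum is $(s+o(1))\log n$ for a tight model and $(s/2+o(1))\log n$ for the envelope.]

Proof. The regular points of dimension $s$ are covered by countably many small patches. On each, normalized surface measure $\mu$ satisfies $\mu(S)\le c\,(\operatorname{diam}S)^s$ for some constant $c$ and all Borel sets $S$, in the maximum norm. Fix one patch, and let $\beta=\int p^\infty\,d\mu(p)$. Every sample has $\beta(w)>0$ and $V(w)>0$.

Let $w$ be a sample with $\ell=\min_xn_x\ge1$, and define $t(u)$ as in Lemma 2. If $u$ is uniform on the box of a point $p$ of the patch, then $1-\sum_xt_x(u)$ is nonnegative, with mean $\sum_xp_x/(n_x+1)\le1/\ell$. By Markov's inequality, at least half of this box lies in
$$R=\Big\{u\in B(w):1-\sum_xt_x(u)\le2/\ell\Big\}.$$
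For $u\in R$, the compositions whose box contains $u$ satisfy $p\ge t(u)$, so they form a set of diameter at most $2/\ell$. By Fubini's theorem and Theorem 1(i),
$$\tfrac12\beta(w)\le\int_R\mu\{p:p\ge t(u)\}\,du\le c\,(2/\ell)^sH(w)\le c\,(2/\ell)^sV(w).\tag{5}$$

Define an additive probability $\nu$ by the forecasts $\nu(x\mid w)=V(wx)/\sum_yV(wy)$. Then $V(x\mid w)=(1+\alpha(w))\,\nu(x\mid w)$, so that
$$\prod_{k<n}\big(1+\alpha(\omega^k)\big)=\frac{V(\omega^n)}{\beta(\omega^n)}\cdot\frac{\beta(\omega^n)}{\nu(\omega^n)} .$$

Under $\beta$, the ratio $\nu(\omega^n)/\beta(\omega^n)$ is a nonnegative martingale, and so is almost surely bounded. It is therefore bounded $p^\infty$-almost surely, for $\mu$-almost every $p$. Also $\ell/n\to\min_xp_x>0$ almost surely. By (5), the product is then at least a positive random constant times $n^s$. Taking logarithms and using $\log(1+\alpha)\le\alpha$ completes the proof.

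QED.

Two questions remain open. We do not know exactly which sets $C$ admit a tight belief function. Nor do we know whether, when $C$ is the core of an arbitrary convex non-additive probability $Q$ on $\Omega$, a tight model can always be chosen with marginal $Q$.
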